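# Only neighbors mix: exact relaxation of multi-material topology optimization with convex prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of structures of minimal compliance and cost from a finite catalogue of materials whose stiffness is a concave function of their price. We prove that every composite, whatever its geometry and number of phases, can be replaced by a sequential laminate of two neighboring materials that has the same price and is at least as stiff. This holds in every dimension and at every contrast for diffusion with any number of loads and for isotropic elasticity with one load. It also holds for anisotropic elasticity with any number of loads if consecutive materials are sufficiently close. We obtain attained bounds for multiphase composites, the explicit relaxation of the design problem, and the exact form of the "multi-bang" switching law. The proof rests on a maximum principle for a fixed point equation involving a singular integral.

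## 1 Introduction

In multi-material topology optimization, each point $x$ of a domain $\Omega\subset\mathbb R^N$ is assigned one of $d$ materials with tensors $C_1<\dots<C_d$ and unit prices $c_1<\dots<c_d$. We consider the minimal compliance problem
$$
\inf_{j:\Omega\to\{1,\dots,d\}}\ \langle f,y\rangle+\int_\Omega c_{j(x)}\,dx, \tag{1.1}
$$
where $y$ is the response of the design $C_{j(x)}$ to the load $f$.

For scalar coefficients $u_1<\dots<u_d$ and tracking-type objectives, Clason and Kunisch [11] replace the discrete choice by a convex "multi-bang" penalty. Its integrand $g_\Gamma$ is the piecewise affine interpolant of the prices $c_i=\frac\alpha2u_i^2$. Their optimality system selects at each point either one material or a value between two *neighboring* materials. Since they smooth the diffusion coefficient, microstructure does not enter their analysis. In (1.1), on the other hand, minimizing sequences may form composites of all $d$ materials, and no explicit description of these composites is available.

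Our aim is to show that the rule that only neighbors mix remains true for (1.1). If stiffness is a concave function of price, then a composite whose price lies in $[c_i,c_{i+1}]$ obeys the optimal *two-phase* bound for the materials $i$ and $i+1$ at that price. The $d$-material problem thus reduces pointwise to two-material problems, whose solution is classical.

We briefly place this among earlier results. For two well-ordered materials, the Hashin–Shtrikman principle [14] gives energy bounds that are attained by sequential laminates [2, 3, 12]. This is the basis of the homogenization method [1]. For three or more phases, these bounds are attained only for certain volume fractions [13, 17]. As Milton [17] observed, the upper bound depends on the stiffest phase even when the fraction of that phase tends to zero. Improved conductivity bounds were obtained in [18, 21, 22], and optimal three-phase results in the plane in [7, 9]. In space, Cherkaev and Gibiansky [10] recently treated isotropic mixtures of three conductors, one of them ideal, assuming a conjectured sign condition on the optimal fields.

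The closest works are [6, 8], which concern two materials and void in plane elasticity. For zero Poisson ratio, Briggs, Cherkaev and Dzierżanowski [6, §3.3] announce without proof that three-material composites cease to be optimal below a certain cost ratio. Their threshold is exactly the concavity condition used here. We are not aware of an earlier exact relaxation for an arbitrary number of elastic materials.

Our proof modifies the Hashin–Shtrikman trial field so that its energy density stays pointwise below a critical level in all expensive materials. The estimate behind this is of Lewy–Stampacchia type [15], and for several loads we use the Lévy multipliers of Bañuelos and Bogdan [4]. Classical obstacle problems have previously been used to construct optimal inclusions [16] and to prove endpoint bounds for singular integrals; see [5] and the references there. The equation used here is a different, fully nonlinear one.

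We treat two model problems, each with $m$ loads: the diffusion equation $-\nabla\cdot(C\nabla y)=f$, and the system of linear elasticity. Diffusion with $m<N$ is elementary, because layers parallel to all fields attain the arithmetic mean. In the remaining cases no such layers exist in general.

Section 2 states the main theorem. Section 3 establishes the maximum principle, which Section 4 applies first in general and then to each model problem. The relaxation of (1.1) and its optimality conditions follow in Section 5, and Section 6 compares them with the multi-bang penalty.

## 2 Composites and laminates

Let $N\ge2$ and $m\ge1$. States take values in a space $W$ and fields in a Euclidean space $V$.

- For diffusion, $W=\mathbb R^m$ and $V=\mathbb R^{N\times m}$. We set $k\odot v=kv^T$ and $\mathcal Ey=(\nabla y^1,\dots,\nabla y^m)$.
- For elasticity, $W=(\mathbb R^N)^m$ and $V=(\mathbb R^{N\times N}_{\rm sym})^m$. The components of $k\odot v$ are $\frac12(k\otimes v^l+v^l\otimes k)$, and those of $\mathcal Ey$ are the symmetrized gradients of the $y^l$.

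We write $V_k=\{k\odot v:v\in W\}$ for $k\in\mathbb R^N\setminus\{0\}$. Material tensors are symmetric, have a fixed orientation, and act on $V$ load by load. They are ordered as quadratic forms. With $D_i=C_{i+1}-C_i$, we assume that

- **(A1)** $0<C_1<\dots<C_d$ and $c_1<\dots<c_d$;
- **(A2)** $\dfrac{D_{i}}{c_{i+1}-c_{i}}\le\dfrac{D_{i-1}}{c_{i}-c_{i-1}}$ for $1<i<d$.

We call (A2) *strict* if each difference is positive definite. For isotropic elastic materials, (A2) says that the bulk and shear moduli are concave in the price. The Poisson ratios may differ.

Let $\mathbb T=\mathbb R^N/\mathbb Z^N$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T$. A measurable map $j:\mathbb T\to\{1,\dots,d\}$ has volume fractions $\nu\in\mathbb R^d$, price $c\cdot\nu$, and effective tensor $C^*$ given by
$$
C^*e\cdot e=\min_{v\in H^1(\mathbb T;W)}\big\langle C_{j}(e+\mathcal Ev)\cdot(e+\mathcal Ev)\big\rangle. \tag{2.1}
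$$
The closure $\mathcal K$ of the set of all such pairs $(\nu,C^*)$ is compact. Its elements are called *composites*.

For $1\le i<d$, define symmetric operators $\Gamma_i(k)$ and a function $\gamma_i$ by
$$
\Gamma_i(k)\tau\cdot\tau=\max_{z\in V_k}\,\big(2\tau\cdot z-C_{i+1}z\cdot z\big),\qquad \gamma_i(\tau)=\min_{|n|=1}\Gamma_i(n)\tau\cdot\tau .
$$
The maximum is attained at $z=\Gamma_i(k)\tau$, and
$$
\Gamma_i(k)C_{i+1}\Gamma_i(k)=\Gamma_i(k),\qquad 0\le\Gamma_i(k)\le C_{i+1}^{-1}<D_i^{-1}. \tag{2.2}
$$
Let $\mathcal G_i$ be the convex hull of $\{\Gamma_i(n):|n|=1\}$. By the lamination formula [1, 12], for $\theta\in[0,1]$ and $\bar\Gamma\in\mathcal G_i$ the tensor
$$
L_i(\theta,\bar\Gamma)=C_{i+1}-\theta\big(D_i^{-1}-(1-\theta)\bar\Gamma\big)^{-1} \tag{2.3}
$$
is that of a composite with $\nu_i=\theta$ and $\nu_{i+1}=1-\theta$. It is a sequential laminate with core $i$ and matrix $i+1$. We call it a *neighbor laminate*.

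**Theorem 2.1.** *For every $N\ge2$ and $\varrho\ge1$ there is $\delta>0$ with the following property. Assume (A1), (A2), and one of these cases:*

- *(a) diffusion, with any $m$;*
- *(b) elasticity, with isotropic materials and $m=1$;*
- *(c) elasticity, with any $m$, where every $C_j$ has condition number at most $\varrho$ and $C_{j+1}\le(1+\delta)C_j$ for $1\le j<d$.*

*Let $(\nu,C^*)\in\mathcal K$ have price $c\cdot\nu=\theta c_i+(1-\theta)c_{i+1}$ with $\theta\in[0,1]$. Then for all $e,\sigma\in V$,*
$$
C^*e\cdot e\le\max_{\bar\Gamma\in\mathcal G_i}L_i(\theta,\bar\Gamma)e\cdot e, \tag{2.4}
$$
$$
(C^*)^{-1}\sigma\cdot\sigma\ge\min_{\bar\Gamma\in\mathcal G_i}L_i(\theta,\bar\Gamma)^{-1}\sigma\cdot\sigma. \tag{2.5}
$$
*In cases (a) and (c), there is a single $\bar\Gamma\in\mathcal G_i$ with $C^*\le L_i(\theta,\bar\Gamma)$.*

Since neighbor laminates are composites, both bounds are attained for every price and every load. The number $\delta$ does not depend on $d$, $m$ or the prices. In particular, the total contrast between $C_1$ and $C_d$ is unrestricted in all three cases.

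## 3 A maximum principle

Let $\Lambda$ be the Fourier multiplier on $\mathbb T$ with symbol $\ell$, where either $\ell(k)=|k|$ or $\ell(k)=Ak\cdot k$ with $A$ positive definite. Let $M:L^2(\mathbb T)\to L^2(\mathbb T;V)$ be a Fourier multiplier with symbol $\hat M:\mathbb Z^N\to V$. We write $\|\cdot\|$ for the $L^2$ norm and require that

- **(H1)** $\hat M$ is even and $|\hat M(k)|\le\kappa<1$ for all $k$;
- **(H2)** if $\varphi\in C^\infty(\mathbb T)$ has a global maximum at $x$, then $\Lambda\varphi(x)-b\cdot M\Lambda\varphi(x)\ge0$ for all $b\in V$ with $|b|\le1$.

Note that (H2) does not involve $\hat M(0)$. We first extend it to nonsmooth functions.

**Lemma 3.1.** *Let $w,\Lambda w\in L^2(\mathbb T)$. If $\Lambda w<|M\Lambda w|$ almost everywhere on $\{w>0\}$, then $w\le0$ almost everywhere.*

*Proof.* Set $b=M\Lambda w/|M\Lambda w|$, with $b=0$ where the denominator vanishes, and let $\mathcal L=\Lambda-b\cdot M\Lambda$. Then $\mathcal Lw<0$ almost everywhere on $\{w>0\}$. Let $w_l$ and $b_l$ be mollifications of $w$ and $b$, and let $\mathcal L_l=\Lambda-b_l\cdot M\Lambda$. We have $|b_l|\le1$ and $(w_l,b_l)\to(w,b)$ almost everywhere and in $L^2$. Moreover, $\mathcal L_lw_l\to\mathcal Lw$ in $L^2$.

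Fix $a,\varepsilon>0$ and a continuous $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[a,\infty)$. Choose smooth $f_l$ with
$$
0\le f_l-\zeta(w_l)\,(\varepsilon w_l+\mathcal L_lw_l)_+\le1/l .
$$
With $g=(\varepsilon+\Lambda)z_l$, the equation $(\varepsilon+\mathcal L_l)z_l=f_l$ becomes
$$
g=f_l+b_l\cdot M\Lambda(\varepsilon+\Lambda)^{-1}g .
$$
The multiplier on the right has norm at most $\kappa$. Hence there is a unique solution, and
$$
\varepsilon\|z_l\|\le\|g\|\le(1-\kappa)^{-1}\|f_l\|. \tag{3.1}
$$
The multiplier commutes with translations, and $b_l$ and $f_l$ are smooth. Applying the same estimate inductively to difference quotients therefore shows that $g$ and $z_l$ are smooth.

At a minimum point of $z_l$, (H2) gives $\varepsilon z_l\ge f_l\ge0$. Thus $z_l\ge0$ everywhere. Suppose that $w_l-z_l$ has a maximum larger than $a$. At a maximum point we then have $w_l>a$, and hence $(\varepsilon+\mathcal L_l)(w_l-z_l)\le0$ by the choice of $f_l$. By (H2) the same quantity is positive, which is a contradiction.

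Therefore $(w_l-a)_+\le z_l$. Using (3.1) and letting $l\to\infty$, we obtain
$$
(1-\kappa)\|(w-a)_+\|\le\big\|\zeta(w)\,(w+\varepsilon^{-1}\mathcal Lw)_+\big\| .
$$
The function on the right is bounded by $w_+$ and tends to zero almost everywhere as $\varepsilon\to0$. Hence $w\le a$, and $a>0$ was arbitrary. ∎

The next result is the central estimate. The operator $M$ need not be bounded on $L^\infty$, and no regularity of the set $S$ is assumed.

**Proposition 3.2.** *For every measurable $S\subset\mathbb T$, the equation*
$$
s=\max\{\mathbb 1_S,\,|Ms|\} \tag{3.2}
$$
*has a unique solution $s\in L^2(\mathbb T)$, and $s\le1$ almost everywhere. In particular,*
$$
|Ms|\le s=1\ \text{ on }S,\qquad |Ms|=s\ \text{ on }\mathbb T\setminus S. \tag{3.3}
$$

*Proof.* By (H1), the right-hand side of (3.2) is a contraction on $L^2$. If $|S|=0$, then $s=0$. Otherwise $s\ne0$, and the nonnegative function $s-|Ms|$ does not vanish identically because $\|Ms\|\le\kappa\|s\|$.

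For $h>0$, let
$$
G=(1+h\Lambda)^{-1}=\int_0^\infty e^{-r}e^{-rh\Lambda}\,dr .
$$
This is convolution with an average of periodized Gauss or Poisson kernels, and hence with a strictly positive probability density. Consequently,
$$
|GMs|\le G|Ms|<Gs\quad\text{almost everywhere.}
$$
The function $w=Gs-1$ satisfies
$$
h\Lambda w=s-Gs,\qquad hM\Lambda w=Ms-GMs .
$$
Where $w>0$ and $s\le1$, we have $\Lambda w<0$. Where $s>1$, equation (3.2) gives $s=|Ms|$, and so
$$
h|M\Lambda w|\ge|Ms|-|GMs|>s-Gs=h\Lambda w .
$$
Lemma 3.1 now yields $Gs\le1$. Since $Gs\to s$ in $L^2$ as $h\to0$, the claim follows. ∎

## 4 Optimality of neighbor laminates

We fix $i$ and write $C=C_{i+1}$, $D=D_i$, $\Gamma=\Gamma_i$ and $\gamma=\gamma_i$. Since $C_i>0$, there is $\kappa\in(0,1)$ with $D\le\kappa^2C$. We first derive (2.4) from a hypothesis on Fourier symbols, and then verify this hypothesis for each model problem.

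### 4.1 Construction of the trial field

The hypothesis is the following.

- **(H3)** For every $\tau\in V$ with $\gamma(\tau)>0$ there is an even map $T_\tau:\mathbb Z^N\setminus\{0\}\to V$, with $T_\tau(k)$ continuous in $\tau$ for each $k$, such that
$$
T_\tau(k)\in V_k,\qquad \tau\cdot T_\tau(k)=\gamma(\tau),\qquad CT_\tau(k)\cdot T_\tau(k)\le\gamma(\tau). \tag{4.1}
$$
Moreover, $\hat M=\gamma(\tau)^{-1/2}D^{1/2}T_\tau$ satisfies (H2) for one of the operators $\Lambda$ of Section 3.

The last condition in (4.1) gives $|\hat M|\le\kappa$, so (H1) is automatic.

**Proposition 4.1.** *Under (A1), (A2) and (H3), inequality (2.4) holds for every periodic composite (2.1) of price $\theta c_i+(1-\theta)c_{i+1}$.*

*Proof.* Set
$$
t(x)=\frac{c_{i+1}-c_{j(x)}}{c_{i+1}-c_i},\qquad S=\{x:j(x)\ge i+1\}.
$$
By (A2), the piecewise affine interpolant of the points $(c_j,C_j)$ is concave, so it lies below the extension of its $i$th piece. Hence
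$$
C_{j(x)}\le C-t(x)D,\qquad t\le0\text{ on }S,\qquad t\ge1\text{ off }S,\qquad\langle t\rangle=\theta . \tag{4.2}
$$
Taking $v=0$ in (2.1) gives $C^*\le C-\theta D$, which settles the cases $\theta\in\{0,1\}$. Let now $0<\theta<1$, so that $|S|>0$, and fix $e\in V$.

*Step 1: polarizations.* For $\vartheta\in[0,1-|S|]$, consider the function
$$
\tau\mapsto\max_{|n|=1}\big(D^{-1}-(1-\vartheta)\Gamma(n)\big)\tau\cdot\tau-2\tau\cdot e .
$$
By (2.2) it is strongly convex, uniformly in $\vartheta$. Its minimizer $\tau=\tau_\vartheta$ therefore depends continuously on $\vartheta$. By the subdifferential formula for a maximum, there is a convex combination $\bar\Gamma$ of operators $\Gamma(n)$ with $\Gamma(n)\tau\cdot\tau=\gamma(\tau)$ such that
$$
e=D^{-1}\tau-(1-\vartheta)\bar\Gamma\tau=Q\tau+\vartheta\bar\Gamma\tau,\qquad Q:=D^{-1}-\bar\Gamma>0. \tag{4.3}
$$
By (2.2) and convexity,
$$
\tau\cdot\bar\Gamma\tau=\gamma(\tau),\qquad C\bar\Gamma\tau\cdot\bar\Gamma\tau\le\gamma(\tau). \tag{4.4}
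$$
We claim that for some $\vartheta$,
$$
C^*e\cdot e\le Ce\cdot e-\theta\,Q\tau\cdot\tau-\vartheta^2\gamma(\tau). \tag{4.5}
$$
If $\gamma(\tau_\vartheta)=0$ for some $\vartheta$, then $\bar\Gamma\tau=0$ and $\tau=De$, and (4.5) follows from $C^*\le C-\theta D$. We may thus assume that $\gamma(\tau_\vartheta)>0$ for all $\vartheta$.

*Step 2: choice of $\vartheta$.* Extend $T_\tau$ to $k=0$ by the value
$$
\bar\Gamma\tau=(D^{-1}\tau-e)/(1-\vartheta),
$$
which is continuous in $\vartheta$. Let $\mathcal T_\vartheta$ be the multiplier with this symbol, and let $M_\vartheta=\gamma(\tau)^{-1/2}D^{1/2}\mathcal T_\vartheta$. By (H3) and (4.4), $M_\vartheta$ satisfies (H1) and (H2). Let $s_\vartheta$ be the corresponding solution of (3.2).

The symbols of $M_\vartheta$ are uniformly bounded and pointwise continuous in $\vartheta$, and
$$
(1-\kappa)\|s_{\vartheta'}-s_\vartheta\|\le\|(M_{\vartheta'}-M_\vartheta)s_\vartheta\| .
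$$
Hence $\langle s_\vartheta\rangle$ is continuous in $\vartheta$. By Proposition 3.2 it lies in $[|S|,1]$. The intermediate value theorem provides $\vartheta\in[0,1-|S|]$ with
$$
\langle s_\vartheta\rangle=1-\vartheta .
$$
We fix this $\vartheta$, drop it from the notation, and abbreviate $\gamma=\gamma(\tau)$.

*Step 3: the trial field.* Let $E=D^{-1}\tau-\mathcal Ts$. Its mean is $e$ by (4.3), and its $k$th Fourier coefficient lies in the complexification of $V_k$ for $k\neq0$. Thus $E=e+\mathcal Ev$ for some $v\in H^1(\mathbb T;W)$.

By (4.1) and (4.4), we have $\tau\cdot\mathcal Ts=\gamma s$ pointwise. Therefore
$$
DE\cdot E=Q\tau\cdot\tau+\gamma\,\big(1-2s+|Ms|^2\big).
$$
By (3.3), the last bracket is nonpositive on $S$, where $s=1$ and $t\le0$. Off $S$ it equals $(1-s)^2$, and there $t\ge1$. In both cases,
$$
t\,DE\cdot E\ge t\,Q\tau\cdot\tau+\gamma(1-s)^2 . \tag{4.6}
$$
On the other hand, Parseval's identity and (4.1) give
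$$
\langle CE\cdot E\rangle\le Ce\cdot e+\gamma\big\langle(s-\langle s\rangle)^2\big\rangle=Ce\cdot e+\gamma\big\langle(1-s)^2\big\rangle-\gamma\vartheta^2. \tag{4.7}
$$
By (2.1) and (4.2), $C^*e\cdot e\le\langle CE\cdot E\rangle-\langle t\,DE\cdot E\rangle$. Inserting (4.6) and (4.7) proves (4.5).

*Step 4: comparison with a laminate.* By (2.3), $C-L_i(\theta,\bar\Gamma)=(\theta^{-1}Q+\bar\Gamma)^{-1}$. Using (4.3) and maximizing the two brackets separately, we find
$$
\begin{aligned}
\big(C-L_i(\theta,\bar\Gamma)\big)e\cdot e
&=\max_{z\in V}\Big[\big(2Q\tau\cdot z-\theta^{-1}Qz\cdot z\big)+\big(2\vartheta\bar\Gamma\tau\cdot z-\bar\Gamma z\cdot z\big)\Big]\\
&\le\theta\,Q\tau\cdot\tau+\vartheta^2\gamma(\tau).
\end{aligned}
$$
Together with (4.5), this yields $C^*e\cdot e\le L_i(\theta,\bar\Gamma)e\cdot e$. ∎

### 4.2 Model problems

In each case we define $T_\tau$ on the unit sphere and extend it homogeneously of degree zero.

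For the first two cases we use the following observation. Suppose that $\ell$ and $\ell\,T_\tau$ are homogeneous quadratic polynomials and that (4.1) holds on the sphere. Then $\ell(k)(1-b\cdot\hat M(k))$ is a nonnegative quadratic form for $|b|\le1$. The corresponding operator is $\varphi\mapsto-\operatorname{tr}(B\nabla^2\varphi)$ with $B\ge0$, so (H2) holds.

#### 4.2.1 Diffusion problem

Here $C$ is multiplication by a positive definite $N\times N$ matrix $A$, and
$$
\Gamma(n)\tau\cdot\tau=\frac{|\tau^Tn|^2}{An\cdot n}.
$$
If $\gamma=\gamma(\tau)>0$, then $\tau\tau^T\ge\gamma A$. We take $\ell(k)=Ak\cdot k$ and
$$
T_\tau(n)=\frac{\gamma}{An\cdot n}\;n\odot\big(\tau^T(\tau\tau^T)^{-1}An\big).
$$
Then $\tau\cdot T_\tau(n)=\gamma$. Since $(\tau\tau^T)^{-1}\le\gamma^{-1}A^{-1}$,
$$
CT_\tau(n)\cdot T_\tau(n)=\gamma^2\,\frac{(\tau\tau^T)^{-1}An\cdot An}{An\cdot n}\le\gamma .
$$
The map $\ell\,T_\tau$ is quadratic in $k$ and continuous in $\tau$. Hence (H3) holds in case (a).

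#### 4.2.2 Elasticity problem with one load

Let $C$ have Lamé moduli $\lambda$ and $\mu$, and set $\beta=\lambda+2\mu$. Positive definiteness implies $\lambda+\mu>0$, so for $|n|=1$,
$$
C(n\odot v)\cdot(n\odot v)=\mu|v|^2+(\lambda+\mu)(n\cdot v)^2\le\beta|v|^2 .
$$
It follows that $\Gamma(n)\tau\cdot\tau\ge|\tau n|^2/\beta$, with equality if $n$ is an eigenvector of $\tau$. Thus $\gamma=\min_l\tau_l^2/\beta$, where the $\tau_l$ are the eigenvalues of $\tau$. If $\gamma>0$, we take $\ell(k)=|k|^2$ and
$$
T_\tau(n)=\gamma\;n\odot\tau^{-1}n .
$$
Then $\tau\cdot T_\tau(n)=\gamma$ and
$$
CT_\tau(n)\cdot T_\tau(n)\le\beta\gamma^2|\tau^{-1}n|^2\le\gamma,
$$
whatever the signs of the $\tau_l$. Again $\ell\,T_\tau$ is quadratic in $k$ and continuous in $\tau$. Hence (H3) holds in case (b).

#### 4.2.3 Elasticity problem with several loads

Here we use $\ell(k)=|k|$ and symbols that are merely smooth. The obvious choice, a multiple of $\Gamma(n)\tau$, has no uniform derivative bounds as the loads degenerate. The following lemma provides a choice that does.

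**Lemma 4.2.** *Given $N$, $m$, $\varrho$ and an integer $r\ge0$, there is $R_0$ with the following property. For $\mathrm{Id}\le C\le\varrho\,\mathrm{Id}$ and $\gamma(\tau)=1$, there is an even smooth map $T_\tau:S^{N-1}\to V$ that satisfies (4.1), depends continuously on $\tau$, and obeys $\|T_\tau\|_{C^r}\le R_0$.*

*Proof.* We first compactify the set of parameters. Define a symmetric map $\mathcal A(k):W\to W$ and a linear map $\tilde\tau:\mathbb R^N\to W$ by
$$
\mathcal A(k)v\cdot v=C(k\odot v)\cdot(k\odot v),\qquad \tilde\tau k\cdot v=\tau\cdot(k\odot v).
$$
Since $\mathcal A(n)\ge\frac12\mathrm{Id}$ for $|n|=1$, we have
$$
1\le\Gamma(n)\tau\cdot\tau=\mathcal A(n)^{-1}\tilde\tau n\cdot\tilde\tau n\le2|\tilde\tau n|^2 .
$$
Hence $\tilde\tau=UB^{-1}$, where $U$ is an isometry and $B=(\tilde\tau^T\tilde\tau)^{-1/2}$ satisfies $0<B\le\sqrt2\,\mathrm{Id}$. Both depend continuously on $\tau$. Let $\mathcal P$ be the set of all triples $p=(C,U,B)$ obtained in this way. Its closure is compact.

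For $k\ne0$ and $\xi\in\mathbb R^N$, set
$$
\begin{gathered}
H(k)=\big(U^T\mathcal A(k)^{-1}U\big)^{-1},\qquad v(k,\xi,p)=\mathcal A(k)^{-1}UH(k)B\xi,\\
\Phi(k,\xi,p)=2k\cdot\xi-H(k)B\xi\cdot B\xi .
\end{gathered}
$$
These functions are smooth for $p$ in a neighborhood of $\overline{\mathcal P}$, also where $B$ is singular, and $\Phi$ is concave in $\xi$. For $p\in\mathcal P$, direct computation gives
$$
\tilde\tau k\cdot v=k\cdot\xi,\qquad \mathcal A(k)v\cdot v=H(k)B\xi\cdot B\xi,\qquad \max_\xi\Phi=\Gamma(k)\tau\cdot\tau\ge1. \tag{4.8}
$$

We claim that near each $(k_0,p_0)\in S^{N-1}\times\overline{\mathcal P}$ there is a smooth function $\xi(k,p)$ with
$$
\Phi(k,\xi(k,p),p)\ge1\quad\text{whenever }p\in\mathcal P. \tag{4.9}
$$
Let $Y=\ker B_0$. If $k_0$ is not orthogonal to $Y$, take a constant $\xi\in Y$ with $k_0\cdot\xi=1$. Then $\Phi(k_0,\xi,p_0)=2$, and (4.9) follows by continuity.

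Suppose now that $k_0\perp Y$. We look for critical points of $(\xi,z)\mapsto\Phi(k+z,\xi,p)$ on $\mathbb R^N\times Y$. Write $\xi=\xi'+\xi''$ with $\xi'\in Y^\perp$ and $\xi''\in Y$. At $(k_0,p_0)$ this function is
$$
2k_0\cdot\xi'+2z\cdot\xi''-H(k_0+z)B_0\xi'\cdot B_0\xi', \tag{4.10}
$$
and its critical points are given by
$$
z=0,\qquad B_0H(k_0+z)B_0\xi'=k_0,\qquad 2\xi''=\nabla_z\big(H(k_0+z)B_0\xi'\cdot B_0\xi'\big).
$$
This system is triangular in $(z,\xi',\xi'')$, and $B_0HB_0$ is invertible on $Y^\perp$. It therefore has a solution with invertible Jacobian. The implicit function theorem yields a smooth critical point $(\xi_*,z_*)(k,p)$ with $z_*(k_0,p_0)=0$.

For $y\in Y$ near zero, put
$$
\psi(y)=\Phi(k+z_*+y,\ \xi_*+Ry,\ p).
$$
Then $\nabla\psi(0)=0$. If $p\in\mathcal P$, then also $\psi(0)\ge1$, by (4.8) and concavity in $\xi$. At $(k_0,p_0)$, formula (4.10) shows that $\psi(y)-2R|y|^2$ does not depend on $R$. We fix $R$ so large that $\nabla^2\psi(0)>0$ there. For all $(k,p)$ near $(k_0,p_0)$, the function $\psi$ is then convex on a fixed ball about the origin that contains $-z_*$. Hence $\psi(-z_*)\ge\psi(0)$, and $\xi=\xi_*-Rz_*$ satisfies (4.9). This proves the claim.

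By concavity in $\xi$, a finite partition of unity gives one smooth function $\xi$ near $S^{N-1}\times\overline{\mathcal P}$ that satisfies (4.9). Since $\Phi(-k,-\xi,p)=\Phi(k,\xi,p)$, we may replace it by its odd part in $k$. Inequality (4.9) implies $n\cdot\xi\ge\frac12$ and
$$
H(n)B\xi\cdot B\xi\le2\,n\cdot\xi-1\le(n\cdot\xi)^2 .
$$
By (4.8), the even map
$$
T_\tau(n)=\frac{n\odot v(n,\xi(n,p),p)}{n\cdot\xi(n,p)}
$$
therefore satisfies (4.1). It is smooth in $(n,p)$ near the compact set $S^{N-1}\times\overline{\mathcal P}$, which gives both the continuity and the uniform bound. ∎

To verify (H2), we use the inversion of the cosine transform [20, §3.5]. If $r\ge N+2$ is even, then every even $\phi\in C^r(S^{N-1})$ can be written as
$$
\phi(n)=\int_{S^{N-1}}|n\cdot\omega|\,\rho(\omega)\,d\omega
$$
with a unique even continuous $\rho$. By the closed graph theorem, the map $\phi\mapsto\rho$ is bounded from $C^r$ to $C^0$. The function $\phi=1$ corresponds to a positive constant. Hence there is $\varepsilon_N>0$ such that $\|\phi-1\|_{C^r}\le\varepsilon_N$ implies $\rho\ge0$.

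In case (c), we scale all tensors so that $\mathrm{Id}\le C\le\varrho\,\mathrm{Id}$. Then $D\le\delta\varrho\,\mathrm{Id}$. For $\gamma=\gamma(\tau)>0$, set $T_\tau=\sqrt\gamma\,T_{\tau/\sqrt\gamma}$. This map satisfies (4.1), and $\|b\cdot\hat M\|_{C^r}\le\sqrt{\delta\varrho}\,R_0$ for $|b|\le1$. We choose $\delta$ with $\sqrt{\delta\varrho}\,R_0\le\varepsilon_N$. Then
$$
|k|\big(1-b\cdot\hat M(k)\big)=\int_{S^{N-1}}|k\cdot\omega|\,\rho_b(\omega)\,d\omega\qquad\text{with }\rho_b\ge0 .
$$
The multiplier with symbol $|k\cdot\omega|$ maps $\varphi$ to
$$
\frac1{2\pi^2}\int_0^\infty\frac{2\varphi(x)-\varphi(x+h\omega)-\varphi(x-h\omega)}{h^2}\,dh,
$$
which is nonnegative at a global maximum of $\varphi$. Thus (H3) holds in case (c), with $\delta$ depending so far on $N$, $m$ and $\varrho$.

*Proof of Theorem 2.1.* Proposition 4.1 gives (2.4) for periodic composites. The right-hand side of (2.4) defines a continuous function of the price on $[c_1,c_d]$, so the inequality extends to $\mathcal K$.

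Since matrix inversion is convex, $L_i(\theta,\cdot)$ is concave on the compact convex set $\mathcal G_i$. By (2.4) and the minimax theorem,
$$
(C^*)^{-1}\sigma\cdot\sigma\ge\sup_e\min_{\bar\Gamma}\big(2\sigma\cdot e-L_i(\theta,\bar\Gamma)e\cdot e\big)=\min_{\bar\Gamma}L_i(\theta,\bar\Gamma)^{-1}\sigma\cdot\sigma,
$$
which is (2.5).

Finally, take $m=N$ in case (a) and $m=N(N+1)/2$ in case (c). Every positive semidefinite operator $P$ on the space of single fields has the form $\sum_{l=1}^m e^l\otimes e^l$. Hence (2.4) says that
$$
\min_{P\ge0,\ \operatorname{tr}P=1}\ \max_{\bar\Gamma}\ \operatorname{tr}\big((L_i(\theta,\bar\Gamma)-C^*)P\big)\ge0 .
$$
Exchanging minimum and maximum yields $\bar\Gamma$ with $C^*\le L_i(\theta,\bar\Gamma)$. This implies (2.4) and (2.5) for every $m$, so $\delta$ can be chosen independently of $m$. ∎

## 5 Existence and optimality conditions

Let $\Omega$ be a bounded Lipschitz domain. Let $X\subset H^1(\Omega;W)$ consist of the functions that vanish on a given nonempty relatively open part of $\partial\Omega$, and let $f\in X^*$. The admissible stresses (or fluxes) are
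$$
\Sigma=\Big\{\sigma\in L^2(\Omega;V):\int_\Omega\sigma\cdot\mathcal Ev\,dx=\langle f,v\rangle\ \text{ for all }v\in X\Big\}.
$$
A *relaxed design* is a measurable map $(\nu,C^*):\Omega\to\mathcal K$. By the principle of complementary energy, the objective in (1.1) extends to relaxed designs as
$$
J(\nu,C^*)=\min_{\sigma\in\Sigma}\int_\Omega(C^*)^{-1}\sigma\cdot\sigma+c\cdot\nu\,dx . \tag{5.1}
$$

We use the standard compactness and locality theorems of homogenization [1, 19]. With respect to weak-$*$ convergence of $\nu$ and H-convergence of $C^*$, the relaxed designs form a sequentially compact set, the classical designs are dense in it, and $J$ is continuous. Thus $J$ has a minimizer, its minimum equals the infimum in (1.1), and the minimizers are the limits of minimizing sequences.

For a price $q=\theta c_i+(1-\theta)c_{i+1}$, define
$$
F(q,\sigma)=\min_{\bar\Gamma\in\mathcal G_i}L_i(\theta,\bar\Gamma)^{-1}\sigma\cdot\sigma .
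$$

**Theorem 5.1.** *Under the assumptions of Theorem 2.1, the infimum in (1.1) equals*
$$
\min_{\sigma\in\Sigma}\int_\Omega\ \min_{q\in[c_1,c_d]}\big(q+F(q,\sigma(x))\big)\,dx . \tag{5.2}
$$
*It is attained by a relaxed design that is a neighbor laminate almost everywhere. If (A2) is strict, then every optimal relaxed design contains, at almost every point, either one material or two neighboring materials.*

*Proof.* Fix $\sigma\in V$. By (2.5), the minimum over $\mathcal K$ of the integrand in (5.1) is attained in the compact set of neighbor laminates, and it equals the integrand in (5.2). A minimizing laminate can be selected as a Borel function of $\sigma$. Exchanging the minimizations over designs and stresses gives the first two claims. It also shows that every optimal design minimizes the integrand in (5.1) at its own stress, almost everywhere.

Let (A2) be strict, and let $(\nu,C^*)$ be such a pointwise minimizer, with stress $\sigma$ and price $q$. If $q=c_1$, it consists of the first material alone. Otherwise $q\in(c_i,c_{i+1}]$ for some $i$.

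Suppose that $\nu_j>0$ for some $j\notin\{i,i+1\}$, and lower $c_j$ by a small $\varepsilon>0$. The assumptions of Theorem 2.1 remain valid, the function $F$ is unchanged on $[c_i,c_{i+1}]$, and the price of the composite becomes $q'=q-\varepsilon\nu_j\in(c_i,c_{i+1})$. Applying (2.5) with the modified prices gives
$$
q+(C^*)^{-1}\sigma\cdot\sigma>q'+F(q',\sigma).
$$
This contradicts minimality for the original prices. ∎

The inner problem in (5.2) is convex, and the stresses for which a pure material is optimal can be identified exactly.

**Corollary 5.2.** *The function $F(\cdot,\sigma)$ is convex on $[c_1,c_d]$. The pure material $i$ minimizes $(C^*)^{-1}\sigma\cdot\sigma+c\cdot\nu$ over $\mathcal K$ if and only if $e=C_i^{-1}\sigma$ satisfies*
$$
\min_{\bar\Gamma\in\mathcal G_{i-1}}(D_{i-1}^{-1}-\bar\Gamma)^{-1}e\cdot e\ \ge\ c_i-c_{i-1},\qquad D_ie\cdot e-\gamma_i(D_ie)\ \le\ c_{i+1}-c_i . \tag{5.3}
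$$
*The first condition is omitted for $i=1$ and the second for $i=d$.*

*Proof.* With $C=C_{i+1}$, inversion of (2.3) gives
$$
L_i(\theta,\bar\Gamma)^{-1}=C^{-1}+\theta\,C^{-1}\big(D_i^{-1}-\theta C^{-1}-(1-\theta)\bar\Gamma\big)^{-1}C^{-1}.
$$
By the minimax theorem,
$$
F(q,\sigma)=C^{-1}\sigma\cdot\sigma+\max_{\tau}\ \theta\Big(2\tau\cdot C^{-1}\sigma-D_i^{-1}\tau\cdot\tau+\theta\,C^{-1}\tau\cdot\tau+(1-\theta)\gamma_i(\tau)\Big).
$$
For fixed $\tau$, the coefficient of $\theta^2$ is $C^{-1}\tau\cdot\tau-\gamma_i(\tau)\ge0$. Hence $F(\cdot,\sigma)$ is convex on each interval $[c_i,c_{i+1}]$.

Uniformly in $\bar\Gamma$, we have
$$
\begin{aligned}
L_i(1-\varepsilon,\bar\Gamma)&=C_i+\varepsilon(D_i-D_i\bar\Gamma D_i)+O(\varepsilon^2),\\
L_{i-1}(\varepsilon,\bar\Gamma)&=C_i-\varepsilon(D_{i-1}^{-1}-\bar\Gamma)^{-1}+O(\varepsilon^2).
\end{aligned}
$$
Denote the two left-hand sides in (5.3) by $a_-$ and $a_+$. The left and right derivatives of $F(\cdot,\sigma)$ at $c_i$ are then $-a_-/(c_i-c_{i-1})$ and $-a_+/(c_{i+1}-c_i)$. Since $a_-\ge D_{i-1}e\cdot e$ and $a_+\le D_ie\cdot e$, assumption (A2) shows that the left derivative does not exceed the right one. So $F(\cdot,\sigma)$ is convex, and (5.3) is the condition that $c_i$ minimizes $q+F(q,\sigma)$. ∎

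## 6 Relation to multi-bang penalization

We now take $C_j=u_jC_0$ with $0<u_1<\dots<u_d$, and let $g_\Gamma$ be the piecewise affine function with $g_\Gamma(u_j)=c_j$. Then (A2) is equivalent to the convexity of $g_\Gamma$. For the prices $c_j=\frac\alpha2u_j^2$ of [11] it is strict. Convexity is used in [11] to make the problem tractable. It turns out to be also the exact condition under which only neighbors need to be mixed.

**Proposition 6.1.** *Let $C_j=u_jC_0$, and assume (A1) and one of (a)–(c). Then (2.4) holds for all composites and all $e$ if and only if $g_\Gamma$ is convex.*

*Proof.* Sufficiency is Theorem 2.1. If $g_\Gamma$ is not convex, there are $i$ and $\theta\in(0,1)$ with
$$
c_i=\theta c_{i-1}+(1-\theta)c_{i+1},\qquad u_i<\bar u:=\theta u_{i-1}+(1-\theta)u_{i+1}.
$$
Layer the materials $i-1$ and $i+1$ in these proportions, with a coordinate vector $n$ as normal. Since $V_n\ne V$, there is $e\ne0$ with $C_0e\perp V_n$. For this $e$, the function $v=0$ solves (2.1), so $C^*e\cdot e=\bar u\,C_0e\cdot e>C_ie\cdot e$. This violates (2.4) at the price $c_i$. ∎

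For the rest of this section, consider diffusion with $C_0=\mathrm{Id}$. If $m<N$, then for each $\tau$ there is a direction $n$ with $\Gamma_i(n)\tau=0$. For $c_j=\frac\alpha2u_j^2$, condition (5.3) therefore reduces to
$$
\tfrac\alpha2(u_{i-1}+u_i)\le|e|^2\le\tfrac\alpha2(u_i+u_{i+1}).
$$
These are the switching thresholds of [11, §2], with $|\nabla y|^2$ as the dual variable. Thus (5.3) is the form that the multi-bang law takes for general loads and for elasticity.

If an intermediate conductivity has to be realized in all directions, then $g_\Gamma$ underestimates its price. The exact price is as follows.

**Proposition 6.2.** *Let $g_\Gamma$ be convex and strictly increasing, and let $u\in[u_i,u_{i+1}]$. The least price of a composite with $C^*=u\,\mathrm{Id}$ is*
$$
g_\Gamma\Big(u+\frac{(u-u_i)(u_{i+1}-u)}{u+(N-1)u_{i+1}}\Big).
$$

*Proof.* Write $a=u_i$ and $b=u_{i+1}$. The set $\mathcal G_i$ consists of the matrices $P/b$ with $P\ge0$ and $\operatorname{tr}P=1$. Every such $P$ has an eigenvalue at least $1/N$. By (2.3), the smallest eigenvalue of $L_i(\theta,P/b)$ is therefore at most the number $\bar h$ defined by
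$$
\frac1{\bar h+(N-1)b}=\frac\theta{a+(N-1)b}+\frac{1-\theta}{Nb},
$$
and $L_i(\theta,P/b)=\bar h\,\mathrm{Id}$ for $P=\mathrm{Id}/N$.

Taken over all intervals, $\bar h$ is a continuous, strictly increasing function of the price, running from $u_1$ to $u_d$. By Theorem 2.1, the least price is the one at which $\bar h=u$. Solving this equation for $\theta a+(1-\theta)b$ gives the stated argument of $g_\Gamma$. ∎

For the linear prices $c_j=u_j$, this becomes a statement about composites alone. Suppose that an isotropic composite has conductivity $u^*$ and that the arithmetic mean $\bar u$ of its phases lies in $[u_i,u_{i+1}]$. Then
$$
u^*\le\bar u-\frac{(\bar u-u_i)(u_{i+1}-\bar u)}{Nu_{i+1}+u_i-\bar u}.
$$
This bound is attained for every $\bar u$. The other phases enter only through $\bar u$, so their influence disappears with their volume fractions, in contrast to the multiphase Hashin–Shtrikman bound.

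## 7 Conclusion

When stiffness is concave in price, minimal compliance design with any number of materials has the explicit relaxation (5.2) in each of the cases (a)–(c). Optimal composites can be taken to be sequential laminates of two neighboring materials. Under strict concavity, no optimal design mixes any other materials. The pointwise optimization over all microstructures reduces to a convex problem in the price, with switching law (5.3).

Two restrictions remain. For elasticity with several loads, we require consecutive materials to be close, with a threshold that is obtained by compactness and is not explicit. We do not know whether this condition can be removed. Moreover, while Theorem 2.1 and Proposition 6.2 do not refer to any objective, the relaxation in Section 5 uses the monotonicity of compliance in the material tensor. It does not cover tracking-type objectives, which may favor the stronger anisotropy produced by mixing distant materials.
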